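# The Sample Cost of Data-Driven MIMO Detection: An Exact Learning Curve for Rotation-Invariant Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a time-varying channel, a data-driven multiple-input multiple-output (MIMO) detector has to learn how to use the channel state information (CSI) at its input. Existing analyses give only sufficient sample sizes for this task. We find the best performance of all learners that are invariant under rotations of the CSI vector. These include fully connected networks of any depth and width whose first layer has Gaussian initialization and is trained by stochastic gradient descent (SGD).

We assume i.i.d. Rayleigh fading, a fixed square QAM constellation, and $d_t$ transmit and $d_r$ receive antennas growing in proportion. With $\alpha d_rd_t^2$ samples, for all but countably many $\alpha$, the smallest cross-entropy per antenna is asymptotically that of the maximum a posteriori (MAP) detector at an explicit reduced signal-to-noise ratio (SNR). For QPSK and $d_r\ge d_t$, the same holds for the bit-error rate (BER), up to an arbitrarily small SNR offset.

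The formula has a threshold at $\alpha=1$. Below it, the effective SNR stays bounded however weak the noise is. Above it, the high-SNR loss is the factor $\alpha/(\alpha-1)$. The optimum is attained by a Bayesian rule, and we do not claim that SGD attains it.

## I. Introduction

Deep learning (DL) has been applied to MIMO detection in two ways. Model-driven detectors unfold an iterative algorithm and train its parameters [2], [3]. Data-driven detectors feed the received signal, and the channel matrix if it varies, to a generic network. Fully connected networks do well on a fixed channel and are much harder to train across channels [2]. This has motivated architectures with weight sharing [4], [5].

Hu, Gao, Zhang, Li and Xu [1] compared the two approaches theoretically. They showed that the data-driven detector approaches the MAP detector as the training set grows, and argued that it needs far more samples than a model-driven one when CSI is an input. Their evidence is a sufficient sample size, which is exponential in $d_t$ for their architecture. The recent bounds of Yi et al. [5] are also sufficient conditions. Such bounds cannot tell whether the samples are needed, or what is lost with fewer.

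This paper answers both questions for rotation-invariant learners on large i.i.d. Rayleigh channels. Let the training set have size $\alpha d_rd_t^2$.

- For all but countably many $\alpha$, the best such learner has the cross-entropy per antenna of the MAP detector at an explicit SNR $\rho_{\rm eff}$ (Theorem 1). For QPSK and $d_r\ge d_t$, it also has the corresponding BER, up to an arbitrarily small SNR offset (Theorem 2).
- As the true SNR $\rho$ grows, $\rho_{\rm eff}$ stays bounded if $\alpha<1$, while $\rho_{\rm eff}/\rho\to1-1/\alpha$ if $\alpha>1$ (Corollary 1).
- For QPSK with $\lim d_r/d_t>1$, these learners need at least $(1-o(1))d_r^2d_t$ samples to match the untrained zero-forcing (ZF) detector at high SNR (Corollary 2).

The use of rotation invariance to prove lower bounds is due to Ng [6]. It was developed by Li, Zhang and Arora [7] and by Abbe and Boix-Adserà [8], and was applied to wireless measurements in [9]. These works bound sample sizes for other tasks. To our knowledge, no exact optimal learning curve of this kind was known for MIMO detection.

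Our problem reduces to estimating a random orthogonal matrix. The closest result is the matrix sensing formula of Xu et al. [10], which assumes scalar measurements, independent sensing matrices, and a prior density for the singular values. Here one input produces a growing number of measurements, all singular values equal one, and the goal is to detect a new symbol vector. Lemmas 3 and 4 handle the growing measurement blocks, and Appendix G passes from estimation to detection.

We borrow the information increments of [11], the adaptive interpolation of [12], the side-channel differentiation of [15], and the entropy continuity argument of [16]. Formulas of the type in Lemma 2 are known from matrix denoising [10], [13]. A link between differentiability and overlap concentration appears in [14].

Section II gives the model and the benchmarks. Section III analyzes the data-driven detector, Section IV compares it with model-driven detection, and Section V concludes. All proofs are in the appendices.

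*Notations:* $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. Entropy, differential entropy and mutual information are $\mathcal H$, $\mathfrak h$ and $I(\cdot\,;\cdot)$, in nats. $Q$ is the Gaussian tail function. Constants $C$ do not depend on the dimension, and $o(1)$ refers to $d_t\to\infty$.

## II. Traditional MIMO Detection

### A. System Model

The received vector is

$$\bar x=d_t^{-1/2}\bar H\bar s+\sigma\bar w,\qquad \bar H\in\mathbb C^{d_r\times d_t}.$$

The real and imaginary parts of the entries of $\bar H$ and $\bar w$ are independent $\mathcal N(0,1)$ variables. The symbols are independent and uniform on a fixed square QAM constellation of unit mean energy. The SNR is $\rho=\sigma^{-2}$. Every training and test sample has its own independent channel, which the detector is given exactly. We fix $\rho$ and let $d_r/d_t\to\delta\in(0,\infty)$.

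Put

$$n=d_t,\qquad m=2d_r,\qquad D=mn,\qquad N_0=mn^2=D^2/m.$$

Stacking real and imaginary parts gives $x,w\in\mathbb R^m$, $s\in\mathbb R^{2n}$, and the CSI vector $h\sim\mathcal N(0,I_D)$. Then

$$x=B_sh+\sigma w,\qquad B_s=n^{-1/2}\sum_{j=1}^{2n}s_jE_j,$$

where $E_jh$ and $E_{n+j}h$ represent the $j$-th columns of $\bar H$ and $\mathrm i\bar H$. These matrices satisfy

$$B_sB_s^T=\frac{\|s\|^2}{n}I_m,\qquad \mathbb E\{B_s^TB_s\}=\frac1nI_D,\qquad \sum_jE_j^TE_j=2I_D.\tag{1}$$

### B. Benchmark Detectors

We use the following I-MMSE relations [17], [18]. Suppose a bounded random vector $u$ is observed as $\Lambda^{1/2}u$ plus independent standard Gaussian noise, possibly with other side information. Let $\Sigma$ be its posterior covariance. The gradient of the mutual information in $\Lambda$ is $\frac12\mathbb E\Sigma$. For $\Lambda=\lambda I$, also $\frac{d}{d\lambda}\mathbb E\,{\rm tr}\,\Sigma=-\mathbb E\,{\rm tr}\,\Sigma^2$.

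*1) MAP detector:* The true posterior $p_o(s|h,x)$ has cross-entropy $L_n(\rho)=\mathcal H(s|h,x)$. By I-MMSE, $L_n$ is convex, nonincreasing and $(m/2)$-Lipschitz. For QPSK, let $P_n(\rho)$ be the BER of bitwise MAP detection. Disclosing all other bits shows that

$$P_n(\rho)\ge Q(\sqrt{\delta\rho})-o(1).\tag{2}$$

*2) ZF detector:* For $\delta>1$, the SNR after ZF is distributed as $\rho\chi^2_{2(d_r-n+1)}/(2n)$. Its QPSK BER therefore tends to $Q(\sqrt{(\delta-1)\rho})$.

## III. Data-Driven DL Detector

### A. Basic Setting with CSI

A *learner* is a possibly randomized rule that maps a training set $\mathcal Z=\{(h_i,x_i,s_i)\}_{i=1}^N$ to a conditional distribution $p_{\mathcal Z}(s|h,x)$. Its cross-entropy is

$$\mathbb E\{-\ln p_{\mathcal Z}(s|h,x)\}=L_n(\rho)+\mathbb E\,D_{\rm KL}(p_o,p_{\mathcal Z}).$$

The last term is the performance measure of [1]. Hard decisions are treated as point masses.

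For an orthogonal $D\times D$ matrix $R$, let $R\mathcal Z$ be the training set with every $h_i$ replaced by $Rh_i$. A learner is *invariant* if $p_{R\mathcal Z}(\cdot|Rh,x)$ and $p_{\mathcal Z}(\cdot|h,x)$ have the same law for all $R,\mathcal Z,h,x$. Let $L_n^*(N)$ and $P_n^*(N)$ be the smallest cross-entropy and the smallest BER of an invariant learner.

Consider any network in which $h$ enters only through $Wh$. Let $W$ start with i.i.d. centered Gaussian entries and be trained by SGD, with or without momentum and weight decay. Replacing $(h,W)$ by $(Rh,WR^T)$ preserves all activations and multiplies the gradient in $W$ by $R^T$. It also preserves the initial law of $W$. This learner is therefore invariant [6], [7], whatever its size, loss, output encoding and training time.

Let $O$ be an independent Haar orthogonal $D\times D$ matrix, and put $g=O^Th$ in every sample. The vectors $g$ are standard Gaussian and independent of $O$, and

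$$x=B_sOg+\sigma w.$$

The first lemma is the Bayesian form of a reduction in [7].

**Lemma 1.** $L_n^*(N)=\mathcal H\big(s\,\big|\,g,x,(g_i,x_i,s_i)_{i\le N}\big)$, and $P_n^*(N)$ is the BER of bitwise MAP detection from the same observations.

**Remark 1.** Invariance can fail if the first layer uses Adam, an entrywise weight constraint, or weight sharing across antennas. However, no learner beats the values in Lemma 1 on average over $O$. They are thus also the minimax values, over all learners, when CSI arrives in an unknown orthonormal basis.

### B. Information in the Training Set

We need two auxiliary observations of $O$.

- The *direct observation* is $Y_\lambda=\sqrt{\lambda D}\,O+Z$, where $Z$ has i.i.d. $\mathcal N(0,1)$ entries.
- A *hinted sample* is $(g,x,t)$. The hint $t$ is obtained by passing the coordinates of $s$ independently through a fixed finite-output channel, for which negating the input permutes the outputs. The hint may be empty.

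Write $L_n^t(\rho)=\mathcal H(s|h,x,t)$. Let $\mathcal I=\mathcal I(k,l,\lambda)$ consist of $k$ labelled samples $(g,x,s)$, $l$ hinted samples, and $Y_\lambda$. With $\hat O=\mathbb E\{O|\mathcal I\}$ and a fresh sample $(g,x,s,t)$, define

$$G=\frac{I(O;\mathcal I)}{D^2},\quad \varepsilon=\frac{\mathbb E\|O-\hat O\|_F^2}{D},\quad \iota=\frac{I(O;x|g,s,\mathcal I)}m,\quad \upsilon=\frac{I(O;x|g,t,\mathcal I)}m .$$

All four are functions of $(k,l,\lambda)$. Also put

$$\gamma(\varepsilon)=\tfrac12\ln(1+\rho\varepsilon)=\min_{0<c\le\rho}\{c\varepsilon/2+\Gamma(c)\},\qquad \Gamma(c)=\tfrac12\big[c/\rho-1-\ln(c/\rho)\big].\tag{3}$$

The minimum is attained at $c=\rho/(1+\rho\varepsilon)$.

One more labelled sample raises $G$ by $\iota/N_0$, one more hinted sample raises it by $\upsilon/N_0$, and $\partial_\lambda G=\varepsilon/2$. By data processing, none of $\varepsilon,\iota,\upsilon$ increases when $k$, $l$ or $\lambda$ increases, or when a hinted sample in $\mathcal I$ is replaced by a labelled one. By (1), $\mathbb E\|x-B_s\hat Og\|^2=m(\varepsilon+\sigma^2)$. The Gaussian maximum entropy bound and the chain rule give

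$$0\le\upsilon\le\iota\le\gamma(\varepsilon)\le\gamma(1),\qquad \mathcal H(s|g,x,t,\mathcal I)=L_n^t(\rho)+m(\iota-\upsilon).\tag{4}$$

Let $\mu_\lambda$ be the free convolution of the unit-variance semicircle law with the uniform law on $\{\pm\sqrt\lambda\}$. Its Stieltjes transform $\zeta(z)=\int(z-y)^{-1}\mu_\lambda(dy)$ solves

$$\zeta=\frac12\left[\frac1{z-\zeta-\sqrt\lambda}+\frac1{z-\zeta+\sqrt\lambda}\right].\tag{5}$$

Define

$$f(\lambda)=\frac14+\iint\ln|y-y'|\,\mu_\lambda(dy)\,\mu_\lambda(dy'),$$

and let $f'$ denote its right derivative.

**Lemma 2.** $G(0,0,\lambda)\to f(\lambda)$ locally uniformly. The function $f$ is increasing and strictly concave, and $1-C\lambda\le2f'(\lambda)\le1$. The difference $f(\lambda)-\frac14\ln\lambda$ has a finite limit as $\lambda\to\infty$.

In the next three lemmas, $C_0$ is any fixed constant, $k,l\le C_0N_0$ and $\lambda\le C_0$. The $o(1)$ terms are uniform in this range. Put $K(X)=\mathbb E_s\{B_sXB_s^T\}$.

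**Lemma 3.** Draw $O'$ from the posterior of $O$ given $\mathcal I$, conditionally independently of $O$. For fixed $\tau>0$ and $\lambda\ge3\tau$, let $\omega=\varepsilon(k,l,\lambda-3\tau)-\varepsilon(k,l,\lambda+3\tau)$. Then

$$\frac1m\mathbb E\|K(OO'^T)-(1-\varepsilon)I_m\|_F^2\le C(\tau+\tau/\lambda+\omega)+o(1).$$

**Lemma 4.** For fixed $\eta>0$ and $k\ge n^{5/2}$, we have $\int_\eta^{C_0}[\gamma(\varepsilon)-\iota]\,d\lambda=o(1)$.

**Lemma 5.** With $a=k/N_0$,

$$G(k,l,\lambda)=\min_{0<c\le\rho}\{G(0,l,\lambda+ac)+a\Gamma(c)\}+o(1).$$

The last lemma turns knowledge of $O$ into detection performance.

**Lemma 6.** Let $f$ be differentiable at $\lambda>0$ and put $e=2f'(\lambda)$. For every $\mathcal I=\mathcal I(k,l,\lambda')$ with $\lambda'\ge\lambda$,

$$\frac1m\left|\mathcal H(s|g,x,t,\mathcal I)-L_n^t\Big(\frac{1-e}{e+\sigma^2}\Big)\right|\le C|\gamma(e)-\iota|^{1/2}+o(1).$$

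Appendices A–F prove Lemmas 1–6 in order.

### C. Performance Analysis with CSI

For $\alpha,\rho>0$, let $\lambda_*$ minimize

$$\Psi(\lambda)=4f(\lambda)+\frac{2\lambda}{\rho}-\alpha\ln\lambda$$

over $\lambda>0$, and set

$$\varepsilon_*=\frac{\alpha}{2\lambda_*}-\frac1\rho,\qquad \rho_{\rm eff}=\frac{\rho(1-\varepsilon_*)}{1+\rho\varepsilon_*}.\tag{6}$$

A minimizer exists because $\Psi$ diverges at both ends. Since $f$ is concave, it cannot have a corner at $\lambda_*$. Hence

$$\varepsilon_*=2f'(\lambda_*)\in(0,1).\tag{7}$$

The minimum of $\Psi$ is concave in $\alpha$, and every minimizer gives a supergradient $-\ln\lambda_*$. For each $\rho$, the minimizer is therefore unique for all but countably many $\alpha$.

Our main result is the following learning curve. Its proof is in Appendix G.

**Theorem 1.** In the model of Section II, let $N/(d_rd_t^2)\to\alpha\in(0,\infty)$, and assume that $\Psi$ has a unique minimizer. Then

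$$L_n^*(N)=L_n(\rho_{\rm eff})+o(d_t).$$

Equivalently, the smallest expected KL divergence of an invariant learner from the MAP detector is $L_n(\rho_{\rm eff})-L_n(\rho)+o(d_t)$.

**Remark 2.** The SNR in (6) is that of a receiver whose channel estimate has relative error variance $\varepsilon_*$. Although the learner is given perfect CSI, having to learn how to read it costs as much as this estimation error.

The same SNR governs hard decisions, as Appendix H shows.

**Theorem 2.** Under the assumptions of Theorem 1, let the constellation be QPSK and let $\delta\ge1$. For every $\eta\in(0,\rho_{\rm eff})$,

$$P_n(\rho_{\rm eff}+\eta)-o(1)\le P_n^*(N)\le P_n(\rho_{\rm eff}-\eta)+o(1).$$

The threshold follows from (6) (Appendix I). Here the large-system limit is taken before $\rho\to\infty$.

**Corollary 1.** The following hold for any choice of minimizer.

1. For each $\alpha_0<1$ there is a constant $C$ such that $\rho_{\rm eff}\le C\alpha$ for all $\alpha\le\alpha_0$ and all $\rho$.
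2. If $\alpha>1$, then $\rho_{\rm eff}/\rho\to1-1/\alpha$ as $\rho\to\infty$.

**Remark 3.** For QPSK, $\delta\ge1$ and $\alpha\le\alpha_0<1$, every invariant learner has asymptotic BER at least $Q(\sqrt{C\delta\alpha})$ at every SNR. This follows from (2), with exceptional values of $\alpha$ covered by monotonicity in $N$. In particular, $o(d_rd_t^2)$ samples are asymptotically no better than guessing.

**Remark 4.** The threshold agrees with a dimension count. The rotation has about $D^2/2$ degrees of freedom, and each sample gives $m$ equations. Their ratio is $d_rd_t^2$. On a time-invariant channel only $D$ numbers are unknown, and the same count gives $d_t$.

## IV. Comparison with Model-Driven DL Detectors

A model-driven detector is built from products such as $\bar H^H\bar x$ and $\bar H^H\bar H$, so it does not have to learn the arrangement of the CSI. Even the simplest model-based rule wins over a long range of sample sizes (Appendix I).

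**Corollary 2.** Let the constellation be QPSK, let $\delta>1$, and suppose $\limsup N/(d_r^2d_t)<1$. For all sufficiently large $\rho$,

$$\liminf_{n\to\infty}P_n^*(N)>Q\big(\sqrt{(\delta-1)\rho}\big),$$

which is the limiting BER of the ZF detector.

**Remark 5.** In this range, any unfolded detector that is at least as good as ZF outperforms every invariant learner. The higher accuracy that [1] attributes to data-driven detection is thus available to invariant learners only beyond this sample size.

The table evaluates the limit in Corollary 1. It is not a simulation.

| $N/(d_rd_t^2)$ | below 1 | 1.25 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| High-SNR loss | unbounded | 7.0 dB | 3.0 dB | 1.0 dB | 0.5 dB |

Twice the threshold costs 3 dB, as in the Reed–Mallett–Brennan rule for adaptive arrays [19].

## V. Conclusions

On large i.i.d. Rayleigh channels, rotation-invariant training with CSI input has a sample threshold at $d_rd_t^2$, and its best performance is described by a single effective SNR. No increase in network size or training time removes this cost. The optimal rule integrates over the orthogonal group. It remains open whether SGD, or any polynomial-time learner, can approach its performance.

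## Appendix A: Proof for Lemma 1

An invariant learner has the same expected loss when every $h$ is replaced by $O^Th$. On these rotated data, no rule beats the posterior of $s$, or the bitwise decisions derived from it. That posterior is proportional to

$$\int\exp\Big(-\frac\rho2\Big[\|x-B_sO'g\|^2+\sum_{i}\|x_i-B_{s_i}O'g_i\|^2\Big]\Big)dO'.$$

It is unchanged when $g$ and all $g_i$ are rotated together. It therefore defines an invariant learner, which attains the bound. ∎

## Appendix B: Proof for Lemma 2

Let $X_\lambda=Y_\lambda/\sqrt D$, so that $I(O;Y_\lambda)=\mathfrak h(X_\lambda)-\mathfrak h(X_0)$. Its singular values $y_i$ have the law of those of $\sqrt\lambda I+Z/\sqrt D$. Their symmetrized empirical law converges to $\mu_\lambda$ [20]. Taking imaginary parts in (5) gives $|\Im\zeta|\le1$, so $\mu_\lambda$ has density at most $1/\pi$.

For a random matrix $X$ invariant under left and right rotations, the Jacobian of the singular value decomposition gives

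$$\mathfrak h(X)=\mathfrak h(y_1,\dots,y_D)+\mathbb E\sum_{i<j}\ln|y_i^2-y_j^2|+c_D,\tag{8}$$

where the $y_i$ are ordered and $c_D$ depends only on $D$. We claim that

$$D^{-2}[\mathfrak h(X_\lambda)-c_D]\to f(\lambda)-1/4.\tag{9}$$

*Upper bound.* The first term of (8) is at most $CD$, because $\sum_i\mathbb Ey_i^2=(1+\lambda)D$. In the second term, truncate the logarithm from below, pass to the limit, and then remove the truncation.

*Lower bound.* Form $X'$ by replacing each $y_i$ with $y_i+\eta\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]$. Then $\|X'-X_\lambda\|_F\le\eta\sqrt D$. The density $\pi$ of $X_\lambda$ satisfies $\|\nabla\ln\pi(X)\|_F\le D(\|X\|_F+\sqrt{\lambda D})$. Hence

$$\mathfrak h(X')\le-\mathbb E\ln\pi(X')\le\mathfrak h(X_\lambda)+C\eta D^2.$$

Apply (8) to $X'$. Its first term is at least $D\ln\eta-\ln D!$. Its second term has the continuous kernel $\mathbb E_\xi\ln|(y+\eta\xi)^2-(y'+\eta\xi')^2|$. This kernel is at least $\ln|y^2-y'^2|-C$, since $\mathbb E\ln|1+c(\xi-\xi')|$ is bounded below uniformly in $c$. Let $D\to\infty$, and then $\eta\to0$ using Fatou's lemma. This proves (9).

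The semicircle law has logarithmic energy $-1/4$, so $f(0)=0$ and $G(0,0,\lambda)\to f(\lambda)$. The convergence is locally uniform because $G$ is $\frac12$-Lipschitz in $\lambda$.

*Large $\lambda$.* With high probability, the numbers $y_i-\sqrt\lambda$ are within $C/\sqrt\lambda$ of the eigenvalues of $(Z+Z^T)/(2\sqrt D)$, by Weyl's inequality. The two halves of $\mu_\lambda$, after recentering, thus converge weakly with bounded supports and densities. Their own logarithmic energies converge, and their interaction contributes $\frac12\ln(2\sqrt\lambda)$ plus a vanishing term. So $f-\frac14\ln\lambda$ converges.

*Derivatives.* The function $f$ is concave and unbounded above, so $f'>0$. I-MMSE and the Cauchy–Schwarz inequality give $\partial_\lambda\varepsilon\le-\varepsilon^2$. In the limit this makes $f'$ strictly decreasing.

Finally, concentration on the orthogonal group [21] gives $\mathbb E\exp{\rm tr}(O^TA)\le\exp(C\|A\|_F^2/D)$ for every fixed $A$. The Donsker–Varadhan inequality then gives

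$$\beta\,\mathbb E\,{\rm tr}(O^T\hat O)\le\lambda D^2/2+C\beta^2\,\mathbb E\|\hat O\|_F^2/D.$$

Both expectations equal $D(1-\varepsilon)$. Taking $\beta=D/(2C)$ yields $1-\varepsilon\le2C\lambda$. ∎

## Appendix C: Proof for Lemma 3

*Step 1: Isotropy.* Replace $Y_\lambda$ by $\sqrt D\Lambda^{1/2}O+Z$, and let $\mathcal E(\Lambda)=\mathbb E(O-\hat O)(O-\hat O)^T$.

Let $R$ represent the map $\bar H\mapsto U\bar H\Pi$, with $U$ unitary and $\Pi$ a signed permutation. When $\Lambda=\lambda I$, the joint law is preserved by

$$(O,Y_\lambda,\bar x_i,\bar s_i)\mapsto(RO,RY_\lambda,U\bar x_i,\Pi^{-1}\bar s_i),$$

with the hints transformed accordingly. These maps $R$ act irreducibly on $\mathbb R^D$, so $\mathcal E(\lambda I)=\varepsilon I$. Since $\mathcal E$ is nonincreasing in the semidefinite order,

$$\|\Lambda-\lambda I\|\le3\tau\quad\Longrightarrow\quad\|\mathcal E(\Lambda)-\varepsilon I\|\le\omega.\tag{10}$$

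*Step 2: A tilted posterior.* Write $q=1-\varepsilon$, and let $\langle\cdot\rangle$ denote the posterior average over $O'$. For a fixed matrix $M$ with $\|M\|\le1$, put

$$\psi=\ln\big\langle\exp\big(\tau D\,{\rm tr}(MOO'^T)\big)\big\rangle.$$

Let $\ell_i(O')$ be the average of $\exp(-\rho\|x_i-B_{s'}O'g_i\|^2/2)$ over the law of $s'$ given the label or hint of sample $i$. Define

$$\Omega(Y)=\int e^{\sqrt{\lambda D}\,{\rm tr}(O'^TY)-\lambda D^2/2}\prod_i\ell_i(O')\,dO'.$$

Then $\psi=\ln\Omega(Y')-\ln\Omega(Y_\lambda)$, where $Y'=\sqrt{\lambda D}(I+\tau M/\lambda)O+Z$. The observation $Y'$ has SNR matrix

$$\Lambda'=\lambda I+\tau(M+M^T)+\tau^2M^TM/\lambda,\qquad\|\Lambda'-\lambda I\|\le3\tau.$$

Up to a constant, $\Omega$ is the density of the observations, with $Y_\lambda$ measured against the standard Gaussian law. Therefore

$$\mathbb E\ln\Omega(Y_\lambda)=\tfrac D2{\rm tr}(\lambda I)-I(O;\mathcal I)+{\rm const}.$$

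By Gibbs' inequality, $\mathbb E\ln\Omega(Y')$ is at most the same expression for the model with $\Lambda'$. Apply I-MMSE along the segment $\Lambda_u$ from $\lambda I$ to $\Lambda'$, and then (10):

$$\mathbb E\psi\le\frac D2\int_0^1{\rm tr}\big[(\Lambda'-\lambda I)(I-\mathcal E(\Lambda_u))\big]du\le\tau Dq\,{\rm tr}M+\tau D^2\Big(\frac\tau{2\lambda}+\frac{3\omega}2\Big).\tag{11}$$

*Step 3: Concentration.* By right invariance of Haar measure, the laws of $\ln\Omega(Y_\lambda)$ and $\ln\Omega(Y')$ are unchanged if we fix $O=I$. Each is then a function of $Z$ and of at most $2C_0N_0$ independent samples. It is $\sqrt\lambda D$-Lipschitz in $Z$.

Deleting sample $i$ increases it by $V_i=-\ln\langle\ell_i\rangle_{-i}\ge0$, where the bracket omits that sample. By Jensen's inequality, $V_i$ is at most an average of

$$\tfrac\rho2\|(B_{s_i}-B_{s'}O')g_i+\sigma w_i\|^2$$

over $(s',O')$, with weights independent of $(g_i,w_i)$. The vector inside is Gaussian in $\mathbb R^m$ with covariance at most $CI$. Thus $\mathbb E\exp(V_i/(Cm))\le2$, conditionally on $Z$ and the other samples.

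The Doob martingale differences of the samples are therefore subexponential at scale $Cm$. Bernstein's inequality and Gaussian concentration, with $D^2=mN_0$, give

$$\mathbb P(\psi>\mathbb E\psi+\tau^2D^2)\le Ce^{-c_\tau N_0}$$

for some $c_\tau>0$. By Markov's inequality, $\tau D\,{\rm tr}(MOO'^T)>\psi+\tau^2D^2$ has posterior probability at most $e^{-\tau^2D^2}$. Together with (11), and after decreasing $c_\tau$, this shows that

$${\rm tr}[M(OO'^T-qI)]\le CD(\tau+\tau/\lambda+\omega)\tag{12}$$

outside an event of probability $Ce^{-c_\tau N_0}$.

*Step 4: A net.* For an $m\times m$ matrix $M_0$ with $\|M_0\|\le1$, take $M=n\mathbb E\{B_s^TM_0B_s\}$. By (1) and the Cauchy–Schwarz inequality, $\|M\|\le1$. The left side of (12) becomes $n\,{\rm tr}[M_0(K(OO'^T)-qI)]$.

The unit ball of such $M_0$ has a $\frac12$-net of size $5^{m^2}$, and $m^2=o(N_0)$. With probability $1-o(1)$, the nuclear norm of $K(OO'^T)-qI$ is therefore at most $Cm(\tau+\tau/\lambda+\omega)$. Its operator norm is always at most 2, and the lemma follows. ∎

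## Appendix D: Proof for Lemma 4

Take a fresh labelled sample $(g,x,s)$. Draw $O'$ from the posterior given $\mathcal I$ *and this sample*, conditionally independently of $O$. Keep $\hat O=\mathbb E\{O|\mathcal I\}$, and put

$$\Delta=B_s(O-\hat O),\qquad\Delta'=B_s(O'-\hat O),$$

$$d^2=\frac1m\mathbb E\big\{\|\Delta\Delta^T-\varepsilon I\|_F^2+\|\Delta'\Delta'^T-\varepsilon I\|_F^2+\|\Delta'\Delta^T\|_F^2\big\}.$$

*Step 1: $\int_\eta^{C_0}d^2\,d\lambda\to0$.* Let $\xi={\rm vec}(ss^T-\mathbb Ess^T)$. Then

$$B_sXB_s^T-K(X)=\frac1n\sum_{j,j'}\xi_{jj'}E_jXE_{j'}^T,\qquad\sum_{j,j'}\|E_jXE_{j'}^T\|_F^2=4\|X\|_F^2.$$

Let $\Xi$ be the average of $\xi_i\xi_i^T$ over the $k+1$ labelled samples. Simultaneously for all $X$ with $\|X\|\le1$,

$$\frac1{k+1}\sum_i\|B_{s_i}XB_{s_i}^T-K(X)\|_F^2\le\frac{4m}n\|\Xi\|.\tag{13}$$

The coordinates of $s$ are independent, centered and bounded, so $\|\mathbb E\Xi\|\le C$. Also $\|\xi\|^2\le Cn^2$, so $\mathbb E\|\Xi-\mathbb E\Xi\|_F\le Cn^2/\sqrt k=o(m)$.

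The labelled samples are exchangeable jointly with $(O,O')$. Hence (13) gives

$$\mathbb E\|B_sXB_s^T-K(X)\|_F^2=o(m)\quad\text{for }X=OO'^T.$$

The same bound holds for $X=O\hat O^T$, because this $X$ is independent of $s$ and only $\|\mathbb E\Xi\|$ enters.

Write $A=B_sO$, $A'=B_sO'$ and $\hat A=B_s\hat O$. Measure closeness by $m^{-1}\mathbb E\|\cdot\|_F^2$, and mark quantities for $k+1$ samples by a superscript $+$.

- $AA^T=A'A'^T$ is close to $I$, by (1).
- $AA'^T$ is close to $(1-\varepsilon^+)I$, by Lemma 3 for $k+1$ samples.
- $A\hat A^T$ is close to $(1-\varepsilon)I$, by Lemma 3 for $k$ samples and Jensen's inequality.
- So are $A'\hat A^T$, which has the same law, and $\hat A\hat A^T=\mathbb E\{A\hat A^T|s,\mathcal I\}$.

Expanding the three products in $d^2$ gives

$$d^2\le C(\tau+\tau/\lambda+\omega+\omega^++\varepsilon-\varepsilon^+)+o(1).$$

By monotonicity, the integrals of $\omega$ and $\omega^+$ over $\lambda$ are at most $6\tau$. Since $\partial_\lambda G=\varepsilon/2$, the integral of $\varepsilon-\varepsilon^+$ is at most $2\gamma(1)/N_0$. Let $n\to\infty$ and then $\tau\to0$.

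*Step 2: A lower bound on $\iota$.* The matrices $O$ and $O'$ have the same joint law with the observations and are conditionally independent given them. Therefore

$$m\iota=I(O';g,x|s,\mathcal I)=I(O';g,x,O|s,\mathcal I)\ge I(O';g,x|O,s,\mathcal I).\tag{14}$$

Let $z=x-\hat Ag=\Delta g+\sigma w$ and $S=\Delta\Delta^T+\sigma^2I$. For $\theta\in(0,1)$, define

$$T=\frac\theta2\big(z^TS^{-1}z-\rho\|z-\Delta'g\|^2\big).$$

Given $(O,s,\mathcal I)$, we have $z\sim\mathcal N(0,S)$. Moreover, $z-\Delta'g=x-B_sO'g$ has the law of $\sigma w$. Thus $\mathbb ET=0$.

Let $\mathbb E_0$ integrate over independent standard Gaussian $(g,w)$ with $(O,O',s,\mathcal I)$ held fixed. The Donsker–Varadhan inequality applied to (14) gives $m\iota\ge-\mathbb E\ln\mathbb E_0e^T$.

Under $\mathbb E_0$, the conditional law of $\Delta'g$ given $z$ is $\mathcal N(Fz,V)$, with

$$F=\Delta'\Delta^TS^{-1},\qquad V=\Delta'\Delta'^T-FSF^T\succeq0.$$

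Put $W=(I-F)^T(V+\sigma^2I/\theta)^{-1}(I-F)$. Integrating first over $\Delta'g$ and then over $z$,

$$-\ln\mathbb E_0e^T=\tfrac12\ln\det(I+\theta\rho V)+\tfrac12\ln\det S+\tfrac12\ln\det\big((1-\theta)S^{-1}+W\big).\tag{15}$$

All matrices here have bounded norm. Those that are inverted or appear under $\ln\det$ are bounded below by a positive multiple of $I$. Hence (15) is $C_\theta\sqrt m$-Lipschitz in $(\Delta\Delta^T,\Delta'\Delta'^T,\Delta'\Delta^T)$ for the Frobenius norm. At $(\varepsilon I,\varepsilon I,0)$ it equals

$$\frac m2\ln(1+\theta\rho\varepsilon)+\frac m2\ln\Big(1-\theta+\frac{\varepsilon+\sigma^2}{\varepsilon+\sigma^2/\theta}\Big).$$

The last fraction is at least $\theta$, so the second term is nonnegative. Consequently,

$$0\le\gamma(\varepsilon)-\iota\le\tfrac12\ln(1/\theta)+C_\theta d.$$

Integrate over $\lambda$, use Step 1, and let $\theta\to1$. ∎

## Appendix E: Proof for Lemma 5

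Fix $\eta>0$. For $u\in[\eta,2\eta]$, set $\lambda_k=\lambda+u$ and $\lambda_j=\lambda_{j+1}+c_j/N_0$ for $j=k-1,\dots,0$, where $c_j\in(0,\rho]$ will be chosen. Let $\varepsilon_j$ and $\iota_j$ be the values at $(j,l,\lambda_{j+1})$. Telescoping gives

$$G(k,l,\lambda+u)=G(0,l,\lambda_0)+\frac1{N_0}\sum_{j<k}\Big(\iota_j-\frac{c_j\varepsilon_j}2+r_j\Big),$$

where $0\le r_j\le\frac\rho2[\varepsilon_j-\varepsilon(j,l,\lambda_{j+1}+\rho/N_0)]$.

*Upper bound.* Take $c_j=c$ for all $j$. By (3) and (4), $\iota_j-c\varepsilon_j/2\le\Gamma(c)$. By monotonicity of $\varepsilon$, $\int r_j\,du\le\rho^2/(2N_0)$. Average over $u$.

*Lower bound.* Take $c_j=\rho/(1+\rho\varepsilon_j)$. Then

$$\iota_j-c_j\varepsilon_j/2=\Gamma(c_j)-[\gamma(\varepsilon_j)-\iota_j].$$

Each $c_j$ is a continuous nondecreasing function of $\lambda_{j+1}$. Thus $u\mapsto\lambda_{j+1}$ increases with slope at least one, and its range lies in a fixed interval $[\eta,C]$. By Lemma 4, $\int[\gamma(\varepsilon_j)-\iota_j]\,du=o(1)$ uniformly for $j\ge n^{5/2}$. The other indices contribute $O(n^{5/2}/N_0)=o(1)$.

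If $\bar c$ is the mean of the $c_j$, then $\lambda_0=\lambda+u+a\bar c$. Convexity gives $N_0^{-1}\sum_j\Gamma(c_j)\ge a\Gamma(\bar c)$. Averaging over $u$ proves the lower bound.

In both bounds the shift $u$ costs $O(\eta)$, because $G$ is $\frac12$-Lipschitz in $\lambda$. Let $\eta\to0$. ∎

## Appendix F: Proof for Lemma 6

Adjoin to $\mathcal I$ a degraded copy $Y_\lambda$ of $Y_{\lambda'}$, which changes none of the quantities in the lemma. Put $\hat O=\mathbb E\{O|Y_\lambda\}$, $\hat h=\hat Og$, $e_n=\varepsilon(0,0,\lambda)$ and $v=e_n+\sigma^2$. Lemma 2 and concavity give $e_n\to e$. We compare $x$ with

$$x'=B_s\hat h+\sqrt v\,w',$$

where $w'$ is an independent standard Gaussian vector.

*Step 1: Replacing $x$ by $x'$.* Let $\kappa=\gamma(e_n)-\iota$. Since $\mathbb E\|x-B_s\hat h\|^2=mv$, the mean KL divergence between the laws of $x$ and $x'$ given $(s,g,t,\mathcal I)$ equals

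$$\tfrac m2\ln(2\pi\mathrm ev)-\mathfrak h(x|s,g,\mathcal I)=m\kappa.$$

Let $r$ be the density of $x'$ given $(\hat h,t)$. By data processing, $-\mathbb E\ln r(x)-\mathfrak h(x|g,t,\mathcal I)$ lies in $[0,m\kappa]$. Now use

$$\mathcal H(s|g,x,t,\mathcal I)=\mathcal H(s|t)+\mathfrak h(x|s,g,\mathcal I)-\mathfrak h(x|g,t,\mathcal I)$$

and the same identity for $x'$. They give

$$\big|\mathcal H(s|g,x,t,\mathcal I)-\mathcal H(s|\hat h,x',t)\big|\le m\kappa+|\mathbb E\ln r(x)-\mathbb E\ln r(x')|.\tag{16}$$

Talagrand's inequality [22] states that $W_2^2\le2vD_{\rm KL}$ for a Gaussian reference law with covariance $vI$. It supplies a conditional coupling with $\mathbb E\|x-x'\|^2\le2vm\kappa$.

Next, $\|\nabla\ln r(z)\|\le(\|z\|+\max_{s'}\|B_{s'}\hat h\|)/v$. Given $\hat O$, the maximum is over $e^{O(n)}$ Gaussian vectors in $\mathbb R^m$ with covariance at most $CI$. Its mean square is therefore $O(m)$. By the Cauchy–Schwarz inequality, the right side of (16) is at most $Cm\sqrt\kappa$.

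*Step 2: The law of $\hat h$.* The vector $\hat h$ is spherically symmetric, and ${\rm Var}(\|\hat h\|^2\,|\,\hat O)\le2D$. Also

$$\|\hat O\|_F^2=n\,\mathbb E\{{\rm tr}\,K(OO'^T)\,|\,Y_\lambda\}.$$

Apply Lemma 3 with $k=l=0$. Since $f$ is differentiable at $\lambda$, $\limsup_n\omega\to0$ as $\tau\to0$. It follows that $\|\hat h\|^2/D\to1-e$ in $L^1$.

Write $\hat h=(\|\hat h\|/\|h'\|)h'$, with $h'$ standard Gaussian and independent of $\|\hat h\|$. Given $h'$, the conditional entropy of $s$ is Lipschitz in the SNR with constant $\|h'\|^2/(2n)$, by I-MMSE and (1). Thus

$$\big|\mathcal H(s|\hat h,x',t)-L_n^t((1-e)/v)\big|\le\frac{\mathbb E\big|\|\hat h\|^2-(1-e)\|h'\|^2\big|}{2nv}=o(m).$$

Since $v\to e+\sigma^2$ and $L_n^t$ is $(m/2)$-Lipschitz, the lemma follows. ∎

## Appendix G: Proof for Theorem 1

We prove, for every fixed hint channel, that

$$\mathcal H\big(s\,|\,g,x,t,\mathcal I(N,0,0)\big)=L_n^t(\rho_{\rm eff})+o(n).\tag{17}$$

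By Lemma 1, the empty hint gives the theorem.

Let $\iota_N$ and $\upsilon_N$ be the values at $(N,0,0)$. In the rest of this appendix, sample counts are in units of $N_0$, rounded down. Put $a=\alpha/2$ and $\Gamma_a(\lambda)=a\Gamma(\lambda/a)$. The functions $f+\Gamma_a$ and $\Psi/4$ differ by a constant.

*Step 1: The labelled increment.* By Lemmas 2 and 5, $G(a',0,0)\to\min_\lambda(f+\Gamma_{a'})$ for every $a'>0$. Because the minimizer is unique at $a'=a$, this limit is differentiable there. Its derivative is

$$\partial_a\Gamma_a(\lambda_*)=\tfrac12\ln(a\rho/\lambda_*)=\gamma(\varepsilon_*).$$

The increments $\iota$ are monotone in the sample count, so $\iota_N\to\gamma(\varepsilon_*)$.

*Step 2: The hinted increment.* Fix differentiability points $\lambda_-<\lambda_*<\lambda_+$ of $f$, with $\lambda_->0$, and a small $b>0$. Monotonicity of $\upsilon$ gives

$$G(a+b,b,0)-G(a+b,0,0)-o(1)\le b\,\upsilon_N\le G(a-2b,b,0)-G(a-2b,0,0)+o(1).$$

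For $a'\in\{a+b,a-2b\}$, Lemma 5 expresses each of these differences as

$$\min_\lambda\{G(0,b,\lambda)+\Gamma_{a'}(\lambda)\}-\min_\lambda\{G(0,0,\lambda)+\Gamma_{a'}(\lambda)\}+o(1).$$

All the minimizers lie in a fixed compact subset of $(0,\infty)$. On that set, both objectives are within $O(b)+o(1)$ of $f+\Gamma_a$. By uniqueness of $\lambda_*$, the minimizers lie in $[\lambda_-,\lambda_+]$ for small $b$ and large $n$.

The difference of the two minima therefore lies between the extreme values of $G(0,b,\lambda)-G(0,0,\lambda)$ on $[\lambda_-,\lambda_+]$. Using monotonicity of $\upsilon$ again,

$$\upsilon(b,0,\lambda_+)-o(1)\le\upsilon_N\le\upsilon(0,0,\lambda_-)+o(1).\tag{18}$$

*Step 3: The two ends of (18).* At both ends, $\iota\le\gamma(2f'(\lambda_-))+o(1)$ and $\iota\ge\iota(b,0,\lambda_+)$. Let $c\in(0,\rho]$ minimize $f(\lambda_++2bc)+2b\Gamma(c)$. Lemma 5 and (3) give, up to $o(1)$ terms,

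$$\iota(b,0,\lambda_+)\ge\frac{G(2b,0,\lambda_+)-G(b,0,\lambda_+)}b\ge cf'(\lambda_++2b\rho)+\Gamma(c)\ge\gamma\big(2f'(\lambda_++2b\rho)\big).$$

Let $n\to\infty$, then $b\to0$, then $\lambda_\pm\to\lambda_*$. Since $f$ is differentiable at $\lambda_*$, both values of $\iota$ tend to $\gamma(\varepsilon_*)$.

Apply Lemma 6 with $\lambda=\lambda_-$, and then (4). Up to an error that vanishes in this limit, both ends of (18) equal

$$\gamma(\varepsilon_*)-\frac{L_n^t(\rho_{\rm eff})-L_n^t(\rho)}m.$$

Hence so does $\upsilon_N$. Substituting $\iota_N$ and $\upsilon_N$ in (4) proves (17). ∎

## Appendix H: Proof for Theorem 2

It suffices to prove the bounds along a further subsequence of any given subsequence. We may thus assume that $L_n/n$ converges pointwise to a convex function.

By (6), (7) and strict concavity of $f$, different values of $\alpha$ give different values of $\rho_{\rm eff}$. Uniqueness of the minimizer makes $\rho_{\rm eff}$ continuous at $\alpha$. On either side of $\alpha$, we can therefore choose $\alpha_1$ such that:

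- the minimizer at $\alpha_1$ is unique;
- its effective SNR $\rho_1$ is within $\eta/2$ of $\rho_{\rm eff}$;
- $\lim L_n/n$ is differentiable at $\rho_1$.

Fix a small $\theta>0$, and let $n'$ be either $n$ or $\lceil(1+4\theta)n\rceil$. We compare two receivers with $n'$ transmit and $d_r$ receive antennas. Receiver DL sees $(g,x)$ and $\lfloor\alpha_1d_rn'^2\rfloor$ rotated training samples at SNR $\rho$. Receiver MAP sees $(h,x)$ at SNR $\rho_1$. Since (6) does not involve $\delta$, (17) applies to this pair. Write $\approx$ for equality up to an error that vanishes as $n\to\infty$ and then $\theta\to0$.

*Step 1: A few disclosed bits do not help receiver MAP.* Disclose an independently chosen set of bits with mean size $O(\theta n)$. Let $v$ be the resulting change in the posterior mean of $s$.

The conditional entropies with and without disclosure are convex in the SNR. On bounded intervals, both equal $L_n+O(\theta n)$. Their derivatives at $\rho_1$, divided by $n$, therefore agree up to $\approx$. By I-MMSE, this says that $\mathbb E\|B_vh\|^2/n\approx0$.

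Let $\Pi$ project onto the right singular vectors of the map $v\mapsto B_vh$ whose singular values are at most $\beta$, including its kernel. Since $\Pi$ depends only on $h$,

$$\mathbb E\|v\|^2\le\mathbb E\|\Pi s\|^2+\beta^{-2}\mathbb E\|B_vh\|^2=\tfrac12\mathbb E\,{\rm rank}\,\Pi+\beta^{-2}\mathbb E\|B_vh\|^2.$$

For $\delta\ge1$ the Marchenko–Pastur law has no atom at zero. The additional antennas add $O(\theta n)$ small singular values at most. Letting $\beta\to0$ last gives $\mathbb E\|v\|^2/n\approx0$.

*Step 2: Comparing bit posteriors.* Use the following hint. Each bit is disclosed with probability $\theta_1$. Independently, with probability $\theta_2$, it is observed through a binary symmetric channel with crossover probability $(1-r)/2$, where $0<r<1$.

Let $J(\theta_1,\theta_2)$ be the conditional entropy per bit, and put $\Phi=-\partial J/\partial\theta_2$. By the chain rule, $\Phi$ is the average over $j$ of $\mathbb E\phi_r(u_j)$, where

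$$\phi_r(u)=h_2\Big(\frac{1+ru}2\Big)-h_2\Big(\frac{1+r}2\Big).$$

Here $h_2$ is the binary entropy function, and $u_j$ is the posterior mean of $\sqrt2s_j$ without its own noisy observation.

The quantity $\Phi$ does not increase with more information, and a disclosure can simulate a noisy observation. By (17), $J_{\rm DL}-J_{\rm MAP}\to0$. Hence, up to $o(1)$ terms,

$$\Phi_{\rm MAP}(2\theta,0)\le\Phi_{\rm MAP}(\theta,\theta)\le\frac{J(\theta,0)-J(\theta,\theta)}\theta\le\Phi_{\rm DL}(\theta,0),$$

$$\Phi_{\rm DL}(\theta,0)\le\Phi_{\rm DL}(0,\theta)\le\frac{J(0,0)-J(0,\theta)}\theta\le\Phi_{\rm MAP}(0,0).$$

Since $\phi_r$ is Lipschitz, Step 1 gives $\Phi_{\rm MAP}(2\theta,0)\approx\Phi_{\rm MAP}(0,0)$. Thus $\Phi_{\rm DL}(\theta,0)\approx\Phi_{\rm MAP}(0,0)$ for every $r$.

The expansion

$$h_2\Big(\frac{1+y}2\Big)=\ln2-\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}$$

shows that a signed measure on $[0,1]$ annihilating the constants and all $\phi_r$ has vanishing even moments, and so is zero. These functions therefore span a dense subspace of $C[0,1]$. Approximate $(1-|u|)/2$ by a finite combination of them. It follows that the BER of receiver DL with disclosure rate $\theta$ is $\approx$ the BER of receiver MAP without disclosure.

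*Step 3: The lower bound.* Take $n'=n$ and $\alpha_1>\alpha$. More samples and disclosed bits can only help. By Lemma 1 and Step 2,

$$P_n^*(N)\ge P_n(\rho_1)-o(1)\ge P_n(\rho_{\rm eff}+\eta)-o(1).$$

*Step 4: The upper bound.* Take $n'=\lceil(1+4\theta)n\rceil$ and $\alpha_1<\alpha$. For small $\theta$, we have $\alpha_1d_rn'^2\le N$ eventually. The learner creates its own hints as follows.

1. It draws a disclosure pattern of rate $\theta$ on $2n'$ bits. With probability $1-o(1)$, the pattern touches at most $n'-n$ antennas.
2. It places the $n$ real antennas at untouched positions and fills the other positions with artificial antennas.
3. For every training and test sample, it draws channels and symbols for the artificial antennas. It adds their contribution to $\sqrt{n/n'}\,x$, together with noise of variance $\sigma^2(1-n/n')$.
4. It applies one fresh Haar rotation to all the extended CSI vectors and runs receiver DL. It knows the disclosed bits because it generated them.

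This learner is invariant. Its BER on the real antennas is at most $n'/n$ times that of receiver DL with disclosure, plus $o(1)$.

By Steps 2 and 1, the latter BER is $\approx$ that of receiver MAP with $n'-n$ symbols disclosed. This last BER is at most $P_n(\rho_1n/n')$, which for small $\theta$ is at most $P_n(\rho_{\rm eff}-\eta)$. Let $\theta\to0$. ∎

## Appendix I: Proof for Corollaries 1 and 2

By Lemma 2, $r(\lambda)=4f(\lambda)-\ln\lambda$ is bounded below on $(0,\infty)$ and converges at infinity. We have

$$\Psi(\lambda)=r(\lambda)+(1-\alpha)\ln\lambda+2\lambda/\rho.$$

*Corollary 1, part 1.* If $\rho\ge1$, comparison with $\Psi(1)$ bounds $\lambda_*$ by a constant depending only on $\alpha_0$. If $\rho<1$, then $\varepsilon_*>0$ gives $\lambda_*\le\alpha\rho/2\le1$. By (7), $\varepsilon_*\ge e_0$ for some $e_0=e_0(\alpha_0)>0$. Then (6) gives $\lambda_*\le\alpha/(2e_0)$, and Lemma 2 gives

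$$\rho_{\rm eff}\le\frac{1-\varepsilon_*}{\varepsilon_*}\le\frac{C\lambda_*}{e_0}\le C'\alpha.$$

*Corollary 1, part 2.* The ratio $u=\lambda_*/\rho$ minimizes $r(\rho u)+2u-(\alpha-1)\ln u$. The function $2u-(\alpha-1)\ln u$ diverges at both ends of $(0,\infty)$, so $u$ stays in a compact set as $\rho\to\infty$. On that set, $r(\rho u)$ converges uniformly to a constant. Hence $u\to(\alpha-1)/2$, and by (6),

$$\frac{\rho_{\rm eff}}\rho=\frac{2u(1+1/\rho)}\alpha-\frac1\rho\to1-\frac1\alpha.$$

*Corollary 2.* The hypothesis says that $\limsup N/(d_rd_t^2)<\delta$. Choose $\alpha_2\in(1,\delta)$ above this limit superior. For each $\rho$, choose $\alpha_1$ strictly between the limit superior and $\alpha_2$, with a unique minimizer.

Minimizers are nondecreasing in $\alpha$, because $-\ln\lambda_*$ is a supergradient of a concave function. By (7), $\rho_{\rm eff}$ is also nondecreasing in $\alpha$. Theorem 2 at $\alpha_1$ and (2) then give

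$$\liminf P_n^*(N)\ge Q\big(\sqrt{\delta\rho_{\rm eff}(\alpha_2)}\big).$$

As $\rho\to\infty$, $\delta\rho_{\rm eff}(\alpha_2)/\rho\to\delta-\delta/\alpha_2<\delta-1$, which proves the claim. ∎
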